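# Islands on the Pareto Front of Linear Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that trace or learn the Pareto front in multi-task learning (MTL) usually treat it as one continuous object. For linear networks with $k$ tasks and hidden width $q$, Hu et al. (2023) assumed that the front is path-connected when $q=1$ or $q=k-1$. We ask what its topology actually is. For $q=k-1$, the front is always homeomorphic to a simplex. Once $k\ge 8$, this is the only under-parametrized width at which it is always connected. At every width $1\le q\le k-2$, there is an open set of tasks whose fronts have $2^{\Omega(k^2)}$ connected components, and linear scalarization with positive weights reaches only one of them. The exponent is optimal up to a constant factor when $q$ or $k-q$ is bounded, and up to a factor $O(\log k)$ in general. Moreover, every finite simplicial complex is a retract of some front. The constructions rest on one mechanism: a single additional task can tear the front along the creases where its surfaces meet.

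## 1 Introduction

When a shared representation is too narrow to fit all of its tasks, multi-task learning becomes a multi-objective problem (Sener and Koltun, 2018). Many methods aim to recover its whole Pareto front. Some move from one Pareto optimum to its neighbors (Ma et al., 2020). Others learn a continuous family of networks indexed by preferences (Navon et al., 2021; Dimitriadis et al., 2023). What such methods can achieve depends on the topology of the front.

Hu et al. (2023) studied the geometry of this problem for linear networks with $k$ tasks and hidden width $q\in\{1,k-1\}$. They showed that the feasible region is a union of $2^{k-1}$ surfaces, and that scalarization misses optima on the creases where surfaces meet with different normals. To find such an optimum, they assumed that the front is path-connected (their Assumption 3.6). The assumption is plausible: when one surface overtakes another, the front should simply continue on the winner. We examine it through the following question.

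> *Can any two Pareto optima of a linear multi-task network be joined through Pareto optima? If not, how many pieces can the front have, and what can they look like?*

The answer changes abruptly between widths $k-1$ and $k-2$. Our contributions are as follows.

1. At width $k-1$, the front is always a topological simplex. At every width, the optima of scalarization lie in a single component (Section 3.1).
2. One additional task can turn a crease into a gap. This gives a general way to build islands on the front at every width $q\le k-2$ (Section 3.2). The path-connectedness assumption fails on an open set of six-task problems with $q=1$ (Section 4.2).
3. The front can have $2^{\Omega(k^2)}$ components at each of these widths, and we prove nearly matching upper bounds (Section 3.3). For $q=1$ the maximum is $2^{\Theta(k^2)}$, far more than the number of surfaces.
4. With enough tasks, the front can retract onto any prescribed finite simplicial complex (Section 3.4).

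## 2 Preliminaries

**Problem setup.** We use the model of Hu et al. (2023). A two-layer linear network, with a shared layer of width $1\le q<k$ and one head per task, is trained with squared loss on $k$ regression tasks with common inputs. Let $\hat y_i$ be the vector of least-squares predictions for task $i$. These vectors are assumed linearly independent. We identify their span with $\mathbb R^k$, and write $\hat Y=[\hat y_1,\dots,\hat y_k]$, $G=\hat Y^\top\hat Y$ and $Q=G^{-1}$. Every $G\succ0$ occurs.

The hidden features span a subspace $Z$. With optimal heads, the loss of task $i$ is a constant plus $\operatorname{dist}(\hat y_i,Z)^2$. Projecting $Z$ onto $\mathbb R^k$ and enlarging it never increases a loss. We therefore define the feasible region as

$$\mathcal F_q(G)=\{r(Z): Z\subset\mathbb R^k,\ \dim Z=q\},\qquad r(Z)=\big(\operatorname{dist}(\hat y_i,Z)\big)_{i\in[k]}.$$

**Notation.** Inequalities and absolute values of vectors are entrywise. We write $\operatorname{row}(V)$ for the vector of Euclidean row norms of $V$, and $\|J\|$ for the operator norm. A *cut* is a nonempty proper subset $S$ of an index set. We put $x(S)=\sum_{i\in S}x_i$, and $x^S$ is $x$ with its entries in $S$ negated.

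**Pareto optimality.** The Pareto front $\mathcal P_q(G)$ is the set of minimal points of $\mathcal F_q(G)$. It is homeomorphic to the front in loss coordinates. It is semialgebraic, so it has finitely many components, each path-connected. By compactness, every feasible point lies above a point of the front.

Let $F\subset\mathbb R^k_{\ge0}$. A point $r$ is *beaten* in $F$ if $r'\le\theta r$ for some $r'\in F$ and $0<\theta<1$. Pareto optima are unbeaten. An *enclosure* for $F$ is a bounded, relatively open set $O\subset\mathbb R^k_{\ge0}$ whose relative boundary contains no unbeaten point of $F$. An enclosure for $\mathcal F_q(G)$ meets the front in a union of components.

**A dual description.** Let $U$ be a matrix whose columns form an orthonormal basis of $Z^\perp$. Setting $V=\hat Y^\top U$ gives

$$\mathcal F_q(G)=\{\operatorname{row}(V): V\in\mathbb R^{k\times(k-q)},\ V^\top QV=I\}.\tag{1}$$

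For $Q\succeq0$ and $r\ge0$, define

$$\phi_Q(r)=\max\{\lambda_{\min}(V^\top QV): V\in\mathbb R^{k\times(k-q)},\ \operatorname{row}(V)\le r\}.$$

**Lemma 2.1.** *The function $\phi_Q(r)$ is jointly continuous in $(Q,r)$. For $Q=G^{-1}$, a point $r$ is beaten in $\mathcal F_q(G)$ if and only if $\phi_Q(r)>1$.*

*Proof.* Write $V=\operatorname{diag}(r)V_0$ with $\operatorname{row}(V_0)\le\mathbf 1$. The maximum is then over a fixed compact set, which gives continuity. If $V^\top QV=I$ and $\operatorname{row}(V)\le\theta r$, then $V/\theta$ shows that $\phi_Q(r)\ge\theta^{-2}$. Conversely, suppose $\operatorname{row}(V)\le r$ and $A=V^\top QV\succeq\theta^{-2}I$. Then $VA^{-1/2}$ is admissible in (1), and its row norms are at most $\theta r$. ∎

## 3 The topology of the Pareto front

### 3.1 What is always connected

We begin with two positive results.

**Theorem 3.1.** *For every $G\succ0$, the front $\mathcal P_{k-1}(G)$ is homeomorphic to the closed $(k-1)$-simplex.*

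*Proof.* Here $\phi_Q(r)=\max\{v^\top Qv:|v|\le r\}$. By (1) and Lemma 2.1, $\phi_Q=1$ on the front. Conversely, let $\phi_Q(r)=1$. By strict convexity, every maximizer $v$ satisfies $|v|=r$. Hence $r$ is feasible, and no other feasible point lies below it. The front is thus $\{r\ge0:\phi_Q(r)=1\}$. Since $\phi_Q$ is continuous, homogeneous of degree two and positive away from the origin, radial projection is the required homeomorphism. ∎

**Proposition 3.2.** *For every $q$, the minimizers of $\sum_i\lambda_ir_i^2$ over $\mathcal F_q(G)$, taken over all $\lambda>0$, form a connected subset of the front.*

*Proof.* The optimal subspaces are the top $q$-dimensional invariant subspaces of $\sum_i\lambda_i\hat y_i\hat y_i^\top$. For each $\lambda$ they form a point or a Grassmannian, hence a connected set. The set of optimal pairs $(\lambda,Z)$ is closed, and $Z$ ranges over a compact space. Its projection onto $\mathbb R^k_{>0}$ is therefore a closed surjection with connected fibers. It follows that the set of pairs is connected, and so is its image under $r$. ∎

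We call the component containing these points the *main component*, and all other components *islands*.

### 3.2 Tearing the front with one more task

For a symmetric $n\times n$ matrix $J$, with $n\ge2$, and a cut $S\subset[n]$, put

$$c_S(x)=\sum_{i\in S,\ j\notin S}J_{ij}x_ix_j=\tfrac14\big(x^\top Jx-(x^S)^\top Jx^S\big).$$

Let $\Delta=\{x\in\mathbb R^n_{>0}:\sum_ix_i=1\}$ be the open simplex.

**Definition 3.3.** The *phase* of $J$ is $\Phi(J)=\{x\in\Delta:c_S(x)\ge0\text{ for all cuts }S\}$. A *pocket* is a compact, relatively open subset $C\subset\Phi(J)$ whose *core* $C^\circ=\{x\in C:c_S(x)>0\text{ for all cuts }S\}$ is nonempty.

Consider $n$ tasks at width $1$ with $Q=I-\varepsilon J$, or at width $n-1$ with $Q=I+\varepsilon J$. The surfaces of Hu et al. are indexed by sign patterns, and $\Phi(J)$ is the set of directions in which the all-positive surface is best. A pocket is a patch of this surface that is completely surrounded by creases.

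**Theorem 3.4 (Tearing).** *Let $J$ have pairwise disjoint pockets $C_1,\dots,C_N$, with neighborhoods $U_1,\dots,U_N\subset\Delta$. Suppose that*

$$\text{(A)}\quad 1\le q\le k-n,\qquad\text{or}\qquad\text{(B)}\quad q=n-1\le k-2 .$$

*Then there are $G\succ0$ and pairwise disjoint enclosures $O_1,\dots,O_N$ for $\mathcal F_q(G)$ with the following properties.*

1. *There are continuous maps $\iota_j:C_j^\circ\to O_j\cap\mathcal P_q(G)$ and $\pi_j:O_j\to U_j$ with $\pi_j\circ\iota_j=\mathrm{id}$.*
2. *For every $G'$ in a neighborhood of $G$, each $O_j\cap\mathcal P_q(G')$ is a nonempty union of islands. In particular, $\mathcal P_q(G')$ has at least $N+1$ components.*

**Proof sketch of Theorem 3.4.** At a crease, two different representations tie on all $n$ tasks. We add a task that strictly prefers every other sign pattern to the all-positive one. At the edge of a pocket the competing surface still takes over, but the loss of the new task now jumps down. The pocket is thereby detached from the rest of the front. Adding near-copies of the new task raises $k$ at fixed $q$, and a dual operation on $Q$ raises $k$ at fixed $k-q$. The full proof is in Appendix A.

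### 3.3 Counting the components

Pockets come from subset sums. Let $z\in\mathbb R^n$ have total sum zero and $z(S)\ne0$ for every cut $S$. The function $\chi(S)=\operatorname{sign}z(S)$ is called a *chamber* of the resonance arrangement. Let $R_n$ be the number of chambers. Gutekunst, Mészáros and Petersen (2021, Theorem 1), building on Zuev (1989), proved that

$$\log_2R_n=(1+o(1))\,n^2.\tag{2}$$

Their index is shifted by one, which does not affect (2).

**Lemma 3.5.** *For every $n\ge5$, there are $s\in\{\pm1\}^n$ and $\eta>0$ such that $J=-ss^\top-\eta\mathbf 1\mathbf 1^\top$ has a pocket. For $n\ge6$, they can be chosen so that $J$ has at least $2^{-n}R_{n-1}$ pairwise disjoint pockets.*

**Proof sketch of Lemma 3.5.** With $z_i=s_ix_i$, the inequality $c_S(x)\ge0$ forces $z(S)\neq0$. The phase therefore splits according to the signs of the subset sums. A piece can approach the boundary of the simplex only if some coordinate has no influence on these signs, and this is rare. See Appendix B.1.

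**Theorem 3.6 (Many components).** *Let $1\le q\le k-2$ and $n=\max\{k-q,\ q+1\}$. If $n\ge5$, then $\mathcal P_q(G)$ is disconnected on a nonempty open set of matrices $G$. As $k\to\infty$, it has at least*

$$2^{(1-o(1))n^2}\ \ge\ 2^{(1/4-o(1))k^2}$$

*components on a nonempty open set, uniformly in $q$.*

*Proof.* If $n=k-q$, case (A) of Theorem 3.4 applies. If $n=q+1$, case (B) applies. Use Lemma 3.5, estimate (2) and $n\ge(k+1)/2$. ∎

Since $k\ge8$ forces $n\ge5$, Theorems 3.1 and 3.6 give a dichotomy.

**Corollary 3.7.** *Let $k\ge8$ and $1\le q<k$. The front $\mathcal P_q(G)$ is connected for every $G\succ0$ if and only if $q=k-1$.*

The quadratic exponent is close to optimal.

**Theorem 3.8 (Upper bounds).** *For every $G\succ0$, the front $\mathcal P_q(G)$ has at most $2^{O(k^2\min\{q,\,k-q\})}$ components. For Lebesgue-almost every $G\succ0$, it has at most $2^{O(k^2\log k)}$ components. The implied constants are absolute.*

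**Proof sketch of Theorem 3.8.** Describing subspaces by bases and eliminating quantifiers gives the first bound. For the second, we show that each Pareto optimal subspace is invariant under a positive definite matrix determined by $k$ weights and an ordered partition of the tasks. For almost every $G$, such matrices have few repeated eigenvalues. Hence $O(k)$ parameters describe all Pareto optima, whatever the width. See Appendix B.2.

### 3.4 The shapes of the islands

**Theorem 3.9 (Universality).** *Let $K$ be a nonempty finite simplicial complex. For all sufficiently large $k$ and every $1\le q\le k-2$, there is $G\succ0$ such that $\mathcal P_q(G)$ retracts onto a subset homeomorphic to $K$. This subset is disjoint from the main component.*

Thus every finitely generated abelian group is a direct summand of the homology of some island, in any prescribed positive degree. Likewise, every finitely presented group is a retract of the fundamental group of some island.

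**Proof sketch of Theorem 3.9.** After subdivision, one quadratic equation cuts $K$ out of a simplex. We encode this equation in a single cut. We then attach one auxiliary pocket for each facet of a surrounding polytope, tuned to disappear when that facet's inequality fails. The result is a pocket that retracts onto $K$. See Appendix B.3.

## 4 Discussion

### 4.1 Implications of the theoretical results

**The path-connectedness assumption.** Assumption 3.6 of Hu et al. always holds for $q=k-1$. For $q=1$, it fails on an open set for every $k\ge6$. This does not contradict their necessity theorem, but it identifies instances that their proof does not cover. On those instances, scalarization with positive weights misses entire components.

**Exploration from a scalarized solution.** A natural way to recover the optima that scalarization misses is to start from a scalarized solution and move along the front. By Proposition 3.2, this never leaves the main component, whichever positive weights are used at the start. Any path to an island must pass through dominated networks.

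**Learning the front.** A continuous family of Pareto optimal networks over a connected preference set stays in one component. Covering the front exactly can therefore require $2^{\Omega(k^2)}$ such families. At $q=1$, even one family for each of the $2^{k-1}$ surfaces is far too few.

### 4.2 An example with six tasks

Let $q=1$ and $s=(1,1,1,-1,-1)^\top$. Choose $\hat y_1,\dots,\hat y_5\in\mathbb R^5\subset\mathbb R^6$ with inverse Gram matrix

$$I+10^{-3}\big(ss^\top+\tfrac1{40}\mathbf 1\mathbf 1^\top\big),$$

and put

$$\hat y_6=100\,\hat y_5-\hat y_1-\hat y_2-\hat y_3-\hat y_4+\delta e_6 .$$

For all sufficiently small $\delta>0$, the feature in $\mathbb R^5$ whose inner products with the first five tasks are proportional to $(2,2,2,3,3)$ is Pareto optimal and lies on an island. Appendix B.1 checks the constants.

All six distances $r_i$ are positive at this optimum. Replacing $\hat y_i$ by $\hat y_i/r_i$ rescales the front and moves the optimum to $\mathbf 1$. It is then the unique feasible point minimizing the largest excess loss. So the most balanced solution can itself lie on an island.

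## 5 Limitations and future directions

**Limitations.** We do not decide connectedness for the nine pairs $(k,q)$ with $1\le q\le3$ and $2\le k-q\le4$. At intermediate widths, a factor $O(\log k)$ separates the exponents of our bounds on open sets. The examples are stable under perturbation, but the neighborhoods may be small. We make no claim about how often islands occur in real data.

**Future directions.** It would be useful to know the number of components for random tasks, and how much a learner can lose by staying on the main component. One may also ask whether Theorem 3.9 holds with a homotopy equivalence in place of a retraction.

## 6 Related work

**Linear MTL and fair PCA.** The closest work is Hu et al. (2023), from which we take the model and the multi-surface picture. The same objectives arise in fair PCA with rank-one groups, where Samadi et al. (2018) and Tantipongpipat et al. (2019) study semidefinite relaxations and rounding. Eichfelder et al. (2026) study when weighted sums reach all optima of quadratic multi-objective problems. We know of no earlier result on the number or shape of the components of the linear MTL front.

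**Connectedness of Pareto sets.** Connectedness is classical for convex problems (Naccache, 1978), and Warburton (1983) studied the quasiconcave case. The proof of Proposition 3.2 follows the standard connected-fiber argument of this literature. Disconnected solution sets are known for other problem classes, including linear fractional problems with arbitrarily many components (Hoa et al., 2005). Manoj et al. (2026) cross the gaps of a benchmark front by continuation along its Pareto-critical set.

**Sources of the techniques.** Encoding number partitioning by a rank-one perturbation of the identity is familiar from hardness proofs for quadratically constrained problems (Luo et al., 2007). The recursion in Appendix B.1 is a stepwise form of the lower bound of Billera et al. (2012). Our two ways of adding tasks are analogues of parallel and series extension of matroids. Describing critical points of a quadratic map by few parameters follows an idea of Grigoriev and Pasechnik (2005). Theorem 3.9 is in the spirit of Mnëv (1988), although it does not use his theorem.

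## 7 Conclusion

The Pareto front of a linear multi-task network is a topological simplex when the network is one neuron short of fitting every task. At any smaller width, with enough tasks, it can break into $2^{\Omega(k^2)}$ components and can retract onto any finite complex. Scalarization with positive weights reaches only one of these components.

## A Omitted details from Section 3.2

We prove Theorem 3.4, starting with linearly dependent tasks.

**Step 1: The model.** Let $C=\bigcup_jC_j$. Choose a compact neighborhood $\Omega\subset\Delta$ of $C$ with $\Omega\cap\Phi(J)=C$. Let $\beta>0$ be a lower bound for all coordinates on $\Omega$, and fix $\varepsilon>0$ with $\varepsilon\|J\|<\beta$. Set:

| Case | $M$ | $b$ | number of tasks $k_0$ | width $q_0$ |
|---|---|---|---|---|
| (A) | $I-\varepsilon J$ | $(-1,\dots,-1,1/\beta)$ | $k-q+1$ | $1$ |
| (B) | $I+\varepsilon J$ | $(1,\dots,1)$ | $k$ | $n-1$ |

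In both cases $k_0>n$ and $M\succ0$. Put $H(v)=v^\top Mv$. For $x$ in the cone $\mathbb R_{>0}\Omega$ and every cut $S$,

$$\begin{aligned}\text{(A)}\quad&H(x^S)=H(x)+4\varepsilon c_S(x),&&|b^\top x^S|>b^\top x>0;\\ \text{(B)}\quad&H(x^S)=H(x)-4\varepsilon c_S(x),&&|b^\top x^S|<b^\top x.\end{aligned}\tag{3}$$

To check the strict inequality in (A), complement $S$ if necessary so that $n\notin S$. Then $b^\top x^S=b^\top x+2x(S)$. The choice of $\varepsilon$ also gives

$$w_i\,(Mw)_i>0\quad\text{for all }i,\text{ whenever }|w|\in\mathbb R_{>0}\Omega.\tag{4}$$

Let $a_1,\dots,a_n$ be a basis of $\mathbb R^n\subset\mathbb R^{k_0}$ with Gram matrix $M^{-1}$. For $n<j\le k_0$, put $a_j=\sum_{i\le n}b_ia_i$. In Steps 1–3, $r(Z)$ refers to these $k_0$ tasks, and $Z$ ranges over the $q_0$-dimensional subspaces of $\mathbb R^{k_0}$. Let $F^0$ be the set of all $r(Z)$. Put $\tilde F^0=F^0+\mathbb R_{\ge0}e_1$ in case (A), and $\tilde F^0=F^0$ in case (B). The added ray is needed in Step 5; it does not change which points are beaten.

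For $v\in\mathbb R^n$, let $u(v)=\sum_{i\le n}(Mv)_ia_i$. Then $\langle a_i,u(v)\rangle=v_i$ for $i\le n$, and $\|u(v)\|^2=H(v)$. Define

$$g(v)=\big(|\langle a_i,u(v)\rangle|\big)_{i\le k_0}=\big(|v_1|,\dots,|v_n|,|b^\top v|,\dots,|b^\top v|\big).$$

We attach *labels* $v$ to a subspace $Z$ as follows.

- In case (A), $u(v)$ is the projection onto $\mathbb R^n$ of a unit vector spanning $Z$. Then $r(Z)=\rho(v)$, where $\rho_i(v)=(\|a_i\|^2-g_i(v)^2)^{1/2}$. The labels that occur are exactly the $v$ with $H(v)\le1$.
- In case (B), $u(v)$ is any unit vector of $\mathbb R^n$ orthogonal to $Z$. One exists because $\dim Z=n-1$. Then $H(v)=1$ and
$$r_i(Z)^2=g_i(v)^2+\operatorname{dist}\big(a_i,\ Z+\mathbb Ru(v)\big)^2.\tag{5}$$
Taking $Z=u(v)^\perp\cap\mathbb R^n$ shows that $g(v)\in F^0$ whenever $H(v)=1$.

The negative of a label is a label, and labels pass to limits.

For $x\in\Omega$, put $\bar x=x/\sqrt{H(x)}$. Let $Z_x$ be $\mathbb Ru(\bar x)$ in case (A), and $u(\bar x)^\perp\cap\mathbb R^n$ in case (B). Write $p(x)=r(Z_x)$.

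All coordinates of $p(x)$ are positive. This is clear in case (B). In case (A), (4) shows that $u(\bar x)$ has positive coefficients in the basis $a_1,\dots,a_n$, so it is parallel to no task.

Finally, let $\pi(r)$ be the normalization to sum one of $\big((\|a_i\|^2-r_i^2)^{1/2}\big)_{i\le n}$ in case (A), and of $(r_i)_{i\le n}$ in case (B). It is continuous near $p(\Omega)$, and $\pi(p(x))=x$.

**Step 2: Rigidity.** *Let $x\in C$, and let $Z$, with label $v$, satisfy $r_i(Z)\le p_i(x)$ for all $i\le n$. Then one of the following holds:*

- *$v=\pm\bar x$ and $Z=Z_x$;*
- *$v=\bar x^S$ for a cut with $c_S(x)=0$, and $r_{n+1}(Z)<p_{n+1}(x)$.*

In case (A), we have $|v|\ge\bar x$. Let $w$ have the signs of $v$ and satisfy $|w|=\bar x$. By (3), $H(w)\ge1$. By (4), $\langle Mw,v-w\rangle\ge0$. Hence

$$1\ge H(v)=H(w)+2\langle Mw,v-w\rangle+H(v-w)\ge1+H(v-w).$$

So $v=w$ and $H(v)=1$, and the latter gives $Z\subset\mathbb R^n$.

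In case (B), we have $|v|\le\bar x$. By (3), $H\le1$ at the vertices of this box. By strict convexity, $H<1$ at its other points. So $|v|=\bar x$. Now (5) shows that $Z+\mathbb Ru(v)$ contains $a_1,\dots,a_n$, and hence equals $\mathbb R^n$.

In both cases $|v|=\bar x$, $H(v)=1$ and $Z\subset\mathbb R^n$. The claim follows from (3).

**Step 3: Isolation.** *In some neighborhood of $p(C)$, every unbeaten point of $\tilde F^0$ belongs to $p(C)$.*

Suppose otherwise. Then there are unbeaten points $r^\nu=r(Z^\nu)+t^\nu e_1\notin p(C)$ converging to some $p(x)$ with $x\in C$. Here $t^\nu\ge0$, and $t^\nu=0$ in case (B). Pass to a subsequence along which $Z^\nu$, its label $v^\nu$ and $t^\nu$ converge.

The limit subspace satisfies $r(Z)\le p(x)$, with equality in coordinate $n+1$. By Step 2, after a change of sign, $v^\nu\to\bar x$. Fix $\nu$ so large that $v^\nu\in\mathbb R_{>0}\Omega$, and drop the index.

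In case (A), suppose some $v'$ has $H(v')<1$, $g(v')>0$ and $\rho(v')\le r$. Then $\rho(v'/\sqrt{H(v')})<r$ in every coordinate, so $r$ is beaten. Such a $v'$ exists in each of the following situations.

- If $H(v)<1$, take $v'=v$.
- If $c_S(v)<0$ for some cut, take $v'=v^S$ and use (3).
- If $t>0$, take $v'=v-\zeta e_1$ with $\zeta>0$ small. This lowers $H$ by (4), raises $b^\top v$, and raises $\rho_1$ by less than $t$.

Hence $H(v)=1$, $t=0$ and $c_S(v)\ge0$ for all cuts. So $r\in p(C)$, a contradiction.

In case (B), $r$ is beaten as soon as some $v'$ has $H(v')>1$ and $g(v')\le r$. Such a $v'$ exists in each of the following situations.

- If $c_S(v)<0$ for some cut, take $v'=v^S$.
- If $r\ne g(v)$, then by (5) the tasks with $r_i=g_i(v)$ lie in a proper subspace of $\mathbb R^n$. Choose $w\ne0$ with $u(w)$ orthogonal to them. For small $\zeta>0$, both vectors $v'=v\pm\zeta w$ satisfy $g(v')\le r$. By strict convexity, one of them has $H(v')>1$.

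Hence $r=g(v)$ and $c_S(v)\ge0$ for all cuts. Again $r\in p(C)$, a contradiction.

The sets $p(C_j)$ are compact and pairwise disjoint. Choose bounded open sets $O_j\supset p(C_j)$ whose closures are pairwise disjoint and lie in $\mathbb R^{k_0}_{>0}$ and in the neighborhood just obtained. Take them small enough that $\pi$ is defined on $O_j$ and maps it into $U_j$. They are enclosures for $\tilde F^0$.

**Step 4: Making the tasks independent.** Put $\hat y_i=a_i$ for $i\le n$, and $\hat y_j=a_j+\delta e_j$ for $n<j\le k_0$. For $\delta>0$, these vectors form a basis of $\mathbb R^{k_0}$. Define $r^\delta$, $F^\delta$ and $\tilde F^\delta$ for them as before. Then $\|r^\delta(Z)-r(Z)\|_\infty\le\delta$ for every $Z$.

For small $\delta$, each $O_j$ is an enclosure for $\tilde F^\delta$. Otherwise, unbeaten points of $\tilde F^\delta$ on $\partial O_j$ would accumulate, as $\delta\to0$, at some $r\in\tilde F^0\cap\partial O_j$. This $r$ is positive and beaten, so $r(Z)<r$ for some $Z$. Then $r^\delta(Z)$ beats the approximating points for small $\delta$, a contradiction.

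Fix such a $\delta$, small enough also that $\iota_j(x):=r^\delta(Z_x)$ lies in $O_j$ for all $x\in C_j$. The first $n$ tasks have not changed. For $x\in C_j^\circ$, Step 2 shows that no subspace other than $Z_x$ does as well on all of them. Hence $\iota_j(x)$ is Pareto optimal, and $\pi(\iota_j(x))=x$. This proves property 1 in case (B), and in case (A) when $q=1$.

**Step 5: Raising the width.** Assume case (A) with $q>1$. Let $Q$ be the $k_0\times k_0$ inverse Gram matrix from Step 4. Define $T:\mathbb R^k\to\mathbb R^{k_0}$ and $Q_\tau$ by

$$Tv=\Big(v_1+\sum_{i>k_0}v_i,\ v_2,\dots,v_{k_0}\Big),\qquad Q_\tau=T^\top QT+\tau\sum_{i>k_0}e_ie_i^\top .$$

Then $Q_\tau\succ0$ for $\tau>0$. Since $k-q=k_0-1$, the matrices $V$ in (1) have the same number of columns in the old and new problems.

We claim that, for small $\tau$, the bounded set $O_j'=\{r\ge0:Tr\in O_j\}$ is an enclosure for $\mathcal F_q(Q_\tau^{-1})$. Its relative boundary lies in the compact set $B_j=\{r\ge0:Tr\in\partial O_j\}$. Suppose that, along a sequence $\tau\to0$, there are unbeaten points $r^\tau=\operatorname{row}(V^\tau)\in B_j$ with $(V^\tau)^\top Q_\tau V^\tau=I$. We may assume $V^\tau\to V$. Put $r=\operatorname{row}(V)\in B_j$.

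Then $(TV)^\top Q(TV)=I$, so $\operatorname{row}(TV)\in F^\delta$. This vector agrees with $Tr$ outside the first coordinate, and its first coordinate is at most $(Tr)_1$ by the triangle inequality. Thus $Tr\in\tilde F^\delta\cap\partial O_j$. So $Tr$ is beaten, and $\phi_Q(Tr)>1$ by Lemma 2.1.

Any $V'$ with $\operatorname{row}(V')\le Tr$ can be written as $TV''$ with $\operatorname{row}(V'')\le r$: split its first row in proportion to $r_1,r_{k_0+1},\dots,r_k$. Hence $\phi_{T^\top QT}(r)>1$. By continuity, $\phi_{Q_\tau}(r^\tau)>1$ for small $\tau$. This contradiction proves the claim.

Fix such a $\tau$, and let $G=Q_\tau^{-1}$. By (1), the feasible points whose last $k-k_0$ coordinates vanish are exactly the points $(r,0)$ with $r\in F^\delta$. Hence $(\iota_j(x),0)$ is Pareto optimal for $x\in C_j^\circ$. Property 1 holds with the enclosures $O_j'$ and the maps $x\mapsto(\iota_j(x),0)$ and $\pi\circ T$. We rename $O_j'$ as $O_j$.

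**Step 6: Perturbing $G$.** Let $G'\to G$. Taking $\hat Y=G'^{1/2}$ shows that $\mathcal F_q(G')\to\mathcal F_q(G)$ in Hausdorff distance. By Lemma 2.1, limits of unbeaten points are unbeaten. So each $O_j$ remains an enclosure for $G'$ near $G$.

Fix $p\in O_j\cap\mathcal P_q(G)$. Choose $p'\in\mathcal F_q(G')$ tending to $p$, and $p''\in\mathcal P_q(G')$ with $p''\le p'$. Every limit point of $p''$ is feasible for $G$ and lies below $p$, so it equals $p$. Thus $O_j\cap\mathcal P_q(G')\ne\varnothing$ for $G'$ near $G$.

Finally, $r_2$ is bounded away from zero on $O_j$. Scalarization with $\lambda_2\to\infty$ and the other weights fixed gives $r_2\to0$. The main component is therefore not contained in $O_j$. Since $O_j$ is an enclosure, the two are disjoint. This proves property 2. ∎

## B Omitted details from Sections 3.3 and 3.4

### B.1 Proof of Lemma 3.5

Call $i$ a *dummy* of a chamber $\chi$ if $\chi(S\cup\{i\})=\chi(S)$ for every nonempty $S\subsetneq[n]\setminus\{i\}$.

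**Step 1: Chambers without dummies give pockets.** Fix $s$, and write $z_i=s_ix_i$. Then

$$c_S(x)=-z(S)\,z(S^c)-\eta\,x(S)\,x(S^c).\tag{6}$$

On $\Phi(J)$, no $z(S)$ vanishes. For each chamber $\chi$ with $\chi(\{i\})=s_i$ for all $i$, put

$$C_\chi=\{x\in\Phi(J):\operatorname{sign}z(S)=\chi(S)\text{ for all cuts }S\}.$$

These sets are pairwise disjoint, and each is open and closed in $\Phi(J)$. If $z$ represents $\chi$ and $\|z\|_1=1$, then $x=|z|$ has $c_S(x)=z(S)^2-\eta\,x(S)x(S^c)$. So all their cores are nonempty when $\eta$ is small.

Suppose $C_\chi$ is not compact. Then some sequence $x^\nu\in C_\chi$ converges to a point $x$ of the closed simplex with $x_i=0$ for some $i$. Let $L$ be the support of $x$, and let $\zeta=\sum_js_jx_j$. Dividing $c_{\{i\}}(x^\nu)\ge0$ by $x_i^\nu$ and passing to the limit gives $-s_i\zeta\ge\eta$. In particular, $\zeta\ne0$. For a cut $S$ there are three cases.

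- If $S\supset L$, then $\chi(S)=\operatorname{sign}\zeta$.
- If $S\cap L=\varnothing$, then $\chi(S)=-\chi(S^c)=-\operatorname{sign}\zeta$.
- Otherwise $x(S)x(S^c)>0$. Since $c_S(x)\ge0$, (6) gives $z(S)\ne0$, and so $\chi(S)=\operatorname{sign}z(S\cap L)$.

Thus $\chi(S)$ depends only on $S\cap L$, and $i$ is a dummy. Consequently, $C_\chi$ is a pocket whenever $\chi$ has no dummy.

**Step 2: Counting.** For $n=5$, the vector $(2,2,2,-3,-3)$ defines a chamber. It has no dummy, because the sums $2$, $2-3$ and $2-3+2$ alternate in sign.

For general $n$, we first show that $R_n\ge(2^{n-2}+1)R_{n-1}$. Represent a chamber on $n-1$ coordinates by a vector $z'$ whose $2^{n-2}$ sums $z'(S)$, $S\subset[n-2]$, are distinct. Consider the line

$$t\mapsto(z'_1,\dots,z'_{n-2},\ t,\ z'_{n-1}-t).$$

Cuts that do not separate $n-1$ from $n$ have constant sums, and their signs record the chamber of $z'$. The other cuts change sign at $2^{n-2}$ distinct values of $t$. This proves the inequality.

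A chamber with dummy $n$ is determined by $\chi(\{n\})$ and the chamber of $(z_1,\dots,z_{n-2},z_{n-1}+z_n)$. By symmetry, at most $2nR_{n-1}$ chambers have a dummy. For $n\ge6$, at least

$$(2^{n-2}+1-2n)R_{n-1}\ge R_{n-1}$$

chambers therefore have none. At least a fraction $2^{-n}$ of them share the same singleton signs $s$. ∎

**The constants in Section 4.2.** Take the chamber of $(2,2,2,-3,-3)$ and $\eta=1/40$. At $x=(2,2,2,3,3)$, equation (6) gives $c_S(x)\ge1-36/40>0$.

On the pocket, (6) and $|z(S^c)|\le x(S^c)$ imply $|z(S)|\ge\eta\,x(S)$. Hence

$$x_1=z(\{1,2,4\})-z(\{2,4\})>\eta\,x(\{1,2,4\}),$$

and likewise $x_1>\eta\,x(\{1,3,5\})$. Adding gives $x_1>1/80$. The same holds for $x_2$ and $x_3$, while $x_4,x_5>x_1$. So $\beta=1/100$ is admissible in Appendix A. Since $\|J\|<6$, so is $\varepsilon=10^{-3}$.

### B.2 Proof of Theorem 3.8

A *cell* of a finite family of polynomials is a connected component of a set on which all their signs are prescribed. We use two results from Basu, Pollack and Roy (2006, Chapter 7 and Section 14.1), with $D\ge2$.

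- **Cell count.** A family of $s$ polynomials of degree at most $D$ in $k$ variables has at most $(O(sD))^k$ cells.
- **Block elimination.** Consider $s$ polynomials of degree at most $D$ in $(w,\ell)\in\mathbb R^h\times\mathbb R^k$. There is a family of $(sD)^{O(h)}$ polynomials in $\ell$, of degree $D^{O(h)}$, on each of whose cells the set of sign vectors attained as $w$ varies is constant.

**Step 1: From parametrizations to components.** Suppose we have $N$ polynomial maps $\Pi$ from $\mathbb R^h$ to symmetric $k\times k$ matrices, with $h\ge k$ and degree at most $D$. Suppose their images together contain the orthogonal projection onto every Pareto optimal subspace. For each map, consider the two polynomials

$$\|\Pi(w)^2-\Pi(w)\|_F^2+(\operatorname{tr}\Pi(w)-q)^2+\sum_i\big(\hat y_i^\top(I-\Pi(w))\hat y_i+t_i^2-\ell_i\big)^2\qquad\text{and}\qquad\|t\|^2 .$$

A vector $\ell$ of squared distances lies on the front exactly when, as $(w,t)$ varies, the sign vector $(0,0)$ is attained for some map and $(0,+)$ is attained for none. Eliminate $(w,t)$ for each map, and take the union of the resulting families. The front is a union of cells of this family. So it has at most

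$$N^kD^{O(hk)}\tag{7}$$

components.

The single map $U\mapsto UU^\top$, or $U\mapsto I-UU^\top$, has $D=2$ and $h=k\min\{q,k-q\}$. This proves the first bound.

**Step 2: Pareto optima are invariant subspaces.** Let $Z$ be Pareto optimal. The squared distances have no common direction of strict descent on the Grassmannian. By Gordan's theorem, $Z$ is a critical point of their weighted sum for some nonzero $\lambda\ge0$. Equivalently, $Z$ is invariant under $A_1=\sum_i\lambda_i\hat y_i\hat y_i^\top$.

Let $I_1$ be the support of $\lambda$, and let $E=\operatorname{span}\{\hat y_i:i\in I_1\}$ be the range of $A_1$. Then $Z=(Z\cap E)\oplus(Z\cap E^\perp)$, and each squared distance splits accordingly. So $Z\cap E^\perp$ is Pareto optimal, at its own dimension, for the projections of the remaining tasks onto $E^\perp$. These projections form a basis of $E^\perp$.

Repeating the argument gives an ordered partition $I_1,I_2,\dots$ of $[k]$ and weights $\lambda>0$ such that $Z$ is invariant under every

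$$A_j=\sum_{i\in I_j}\lambda_i\tilde y_i\tilde y_i^\top .$$

Here $\tilde y_i$ is the component of $\hat y_i$ orthogonal to the tasks in earlier blocks. The ranges of the $A_j$ are mutually orthogonal and span $\mathbb R^k$. Rescale the weights block by block so that the nonzero spectra of the $A_j$ are disjoint. Then $Z$ is invariant under $A=\sum_jA_j\succ0$.

**Step 3: Multiplicities for almost every $G$.** Let $\Gamma$ be the Gram matrix of $(\tilde y_i)_{i\in I_j}$, and let $d=|I_j|$. The nonzero eigenvalues of $A_j$ are those of $\Lambda\Gamma\Lambda$, for a positive diagonal $\Lambda$.

Real symmetric matrices with eigenvalue multiplicities $(\mu_a)$ form a semialgebraic set of codimension $\sum_a\big(\binom{\mu_a+1}{2}-1\big)$ (von Neumann and Wigner, 1929). Diagonal scaling adds at most $d$ dimensions. So for $\Gamma$ outside a null set, this sum is at most $d$ for every $\Lambda$.

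The matrix $\Gamma$ is a Schur complement: it equals $G_{I_j,I_j}$ minus a function of other entries of $G$. By Fubini's theorem, almost every $G$ avoids these null sets for all blocks of all ordered partitions. For such $G$, the multiplicities of every matrix $A$ from Step 2 satisfy

$$\sum_a\binom{\mu_a+1}{2}\le2k.\tag{8}$$

**Step 4: A short parametrization.** Let $\alpha_a$ be the distinct eigenvalues of $A$. The matrix $B_a=\prod_{b\ne a}(A-\alpha_bI)$ is a nonzero multiple of the projection onto the $a$-th eigenspace. Choose a set $L_a$ of $\mu_a$ columns of $B_a$ that span this eigenspace. The projection onto $Z$ commutes with $A$, so it equals

$$\sum_aB_aX_aB_a$$

for some symmetric matrices $X_a$ supported on $L_a\times L_a$.

Fix the ordered partition and the sets $L_a$. There are $k^{O(k)}$ choices, since $\sum_a|L_a|=k$. The displayed expression is then a polynomial of degree at most $2k$ in $(\lambda,\alpha,X)$. By (8), it has at most $4k$ variables. Now (7) gives $k^{O(k^2)}$ components. ∎

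### B.3 Proof of Theorem 3.9

We construct, for every sufficiently large $n$, a pocket $C$, a neighborhood $U$ of $C$, and continuous maps $K\to C^\circ$ and $U\to K$ whose composition is the identity.

We specify $J$ by the polynomial $\sum_{i<j}J_{ij}x_ix_j$. Then $c_S$ is the sum of its monomials that cross $S$. By homogeneity, we may normalize one distinguished coordinate $x_0$ to $1$ instead of normalizing the sum.

**Step 1: Encoding $K$.** After barycentric subdivision, $K$ is the clique complex of a graph on $[d]$. Use variables $x=(x_0,\dots,x_d)$ and $y=(y_0,\dots,y_d)$. In the affine space $\{x_0=1\}$, consider the simplex

$$\Sigma=\Big\{(x,y):x=y=(1,1+\xi_1,\dots,1+\xi_d),\ \xi\ge0,\ \sum_i\xi_i=1\Big\}.$$

Let $f(x,y)=\sum(x_i-x_0)(y_j-y_0)$, summed over the non-edges $i<j$. On $\Sigma$, the form $f$ is nonnegative, and it vanishes exactly when the support of $\xi$ is a clique. We identify $K$ with this zero set. Being a compact polyhedron, $K$ is a retract of an open set $\mathcal N\subset\{x_0=1\}$.

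By compactness, there are $\alpha>0$ and a compact polytope $P\subset\{x_0=1\}$, with positive coordinates and with $\Sigma$ in its interior, such that

$$P\cap\{f\le2\alpha y_0\}\subset\mathcal N.\tag{9}$$

Write the facet inequalities of $P$ as $\ell_a(x,y)\ge0$ for $a\in[L]$. The $\ell_a$ are linear forms, scaled so that $\ell_a\le1$ on $P$. Put

$$E_0=\kappa\sum_{0\le i<j\le d}(x_ix_j+y_iy_j)+\alpha x_0y_0-f(x,y).$$

On $K$, the cut separating $x$ from $y$ has value $\alpha$. Every other cut separates two $x$-variables or two $y$-variables. Fix $\kappa$ so large that all cuts of $E_0$ are positive on $K$.

**Step 2: Enforcing the facets.** For each $a$, use Lemma 3.5 to choose a polynomial $E_a(x_0,w^a)$ that has a pocket. Here $w^a$ is a new block of at least four variables. With $x_0=1$, define

$$\gamma_a(w)=\min_{S\ne\varnothing}\frac{c^a_S(1,w)}{w(S)},$$

where $S$ ranges over subsets of the block and $c^a_S$ is the cut value for $E_a$. The phase of $E_a$ is $\{\gamma_a\ge0\}$.

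Choose a compact neighborhood $D_a$ of the pocket, inside the positive orthant, with $\gamma_a<0$ on $\partial D_a$. The maximum of $\gamma_a$ on $D_a$ is positive. Scale $E_a$ so that this maximum is $1$, attained at $w_*^a$. For small $\theta>0$, let $J$ be given by

$$E_0+\theta\sum_{a=1}^L\Big[E_a(x_0,w^a)+(\mathbf 1^\top w^a)\big(\ell_a(x,y)-x_0\big)\Big].$$

The blocks may have any sizes of at least four, so every sufficiently large $n$ is obtained.

A cut $S$ contained in block $a$ has value

$$\theta\big[c_S^a(1,w^a)+w^a(S)\,(\ell_a(x,y)-1)\big].\tag{10}$$

Hence $\gamma_a(w^a)+\ell_a(x,y)\ge1$ on $\Phi(J)$.

Let $C$ be the set of points of $\Phi(J)$ with $w^a\in D_a$ for all $a$. On $C$ we have $\ell_a\ge0$ for all $a$, so $(x,y)\in P$. Then $\ell_a\le1$, so $\gamma_a(w^a)\ge0$ and $w^a$ is interior to $D_a$. Thus $C$ is compact and relatively open in $\Phi(J)$.

**Step 3: The two maps.** The cut consisting of the $y$-variables has value $\alpha y_0-f+O(\theta)$, uniformly on $P\times\prod_aD_a$. For small $\theta$, it follows that $f\le2\alpha y_0$ on $C$. By (9), the set $U=\{(x,y,w)>0:(x,y)\in\mathcal N\}$ is a neighborhood of $C$. Forgetting $w$ and retracting $\mathcal N$ gives a map $U\to K$.

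In the other direction, send $(x,y)\in K$ to $(x,y,w_*^1,\dots,w_*^L)$. We check that every cut is positive there. A cut that separates two of the variables $(x,y)$ is positive for small $\theta$, by Step 1 and the compactness of $K$. Any other cut, after complementing, contains only block variables. Its value is a sum of terms (10), and these are positive because $\gamma_a(w_*^a)=1$ and $\ell_a>0$ on $K$.

So $C$ is a pocket, $K$ maps into $C^\circ$, and the composition $K\to C^\circ\subset U\to K$ is the identity.

**Step 4: Transfer to the front.** Apply Theorem 3.4 with $n=\max\{k-q,q+1\}$, which is large when $k$ is large. We obtain continuous maps

$$K\to O_1\cap\mathcal P_q(G)\to K$$

whose composition is the identity. The middle set is open and closed in the front, and it avoids the main component. Extend the second map by sending the rest of the front to one point of $K$. This gives the required retraction. ∎
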